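\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace,tikz}

\newcommand{\rdluup}{{\sc uf{\scriptsize 1}$\cdot$rdl}\xspace}
\newcommand{\Next}{\textit{Next}}
\newcommand{\START}{\textit{START}}
\newcommand{\STEP}{\textit{STEP}_{\mathcal M}}
\newcommand{\END}{\textit{END}_{\mathcal M}}
\newcommand{\BOUND}{\textit{BOUND}_{\mathcal M}}

\title{A Short Undecidability Proof for Quantified Difference Logic over the Reals\\ with One Uninterpreted Unary Predicate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Quantified difference logic with uninterpreted unary predicates is decidable over the integers. Over the reals, Boigelot, Fontaine and Vergain showed that one such predicate already makes satisfiability undecidable. We give a short proof of their theorem, directly from the halting problem. Each cell of a Turing machine configuration is represented by two points of the predicate, whose distance gives the content of the cell. The reduction consists of three formulas, and its correctness follows from one explicit model and one induction. The proof also applies over the rationals.
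\end{abstract}

\section{Introduction}

Problems submitted to SMT solvers often combine quantifiers, arithmetic and uninterpreted symbols, and very little arithmetic is needed to make such a combination undecidable. Presburger arithmetic with one uninterpreted unary predicate is undecidable even when all quantifiers are universal~\cite{HVW}. A natural weakening is difference logic, which can only compare the difference of two variables with an integer constant. Over the integers, this logic remains decidable with any number of unary predicates, as a consequence of B\"uchi's theorem~\cite{Buchi}.

Over the reals, a bounded interval has room for a whole machine configuration, and a constraint $y-x=k$ can relate it point by point to the next one. This idea is classical in the study of real-time systems~\cite{AD,AH}, where first-order logic with order, the function $+1$ and arbitrarily many unary predicates is known to be undecidable (see, e.g.,~\cite{HOW}). Boigelot, Fontaine and Vergain~\cite{BFV} proved that a single predicate suffices; see also their workshop paper~\cite{BFVw}. This theorem is our subject. We do not revisit their companion result, that decidability is recovered when difference constraints only involve integer variables.

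The proof in~\cite{BFV} first builds a grid, whose points are recognized by the behavior of the predicate on their left and right neighborhoods. Seven axioms give this grid the order type $(N+\zeta+1+\zeta)^\omega$. This step relies on the completeness of $\mathbb R$ and requires its own consistency proof. The state, the head position and the tape are then encoded separately on the grid, and each has its own update formula.

Two choices let us avoid this work. First, we write a letter $a\in\{1,\dots,N\}$ at a point $x$ by making the predicate true at $x$ and at $x+a$. Any finite alphabet is then available, so the state and the head can be part of the tape, and one local rule updates everything. Second, we express that the machine does \emph{not} halt. It is then enough that every model contains a copy of the run. Whatever else a model contains is irrelevant, so we need neither determine its order type nor require that a point carries only one letter.

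These ingredients have precedents. The local rule is the usual presentation of a Turing machine as a cellular automaton~\cite{Smith}. Horbach, Voigt and Weidenbach~\cite{HVW}, who have full addition at their disposal, reduce halting to unsatisfiability with one predicate and store the control state as an offset. A one-letter encoding of runs by timed words appears in~\cite{CLP}. From~\cite{BFV} we keep a bi-infinite tape placed in a bounded interval, and the division of the formula into start, step and end conditions. Our contribution is the short reduction obtained by combining these ideas with the two-point encoding of letters.

Section~\ref{sec:prelim} defines the logic. Section~\ref{sec:undec} contains the proof, which uses no external result other than the undecidability of the halting problem.

\section{Preliminaries}
\label{sec:prelim}

Following~\cite{BFV}, we call \rdluup the set of first-order formulas whose atoms have one of the forms
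\[
x\bowtie y,\qquad x-y\bowtie k,\qquad P(x),
\]
where $x,y$ are variables, $k\in\mathbb Z$, ${\bowtie}\in\{<,\leq,=,\geq,>\}$, and $P$ is an uninterpreted unary predicate symbol. There is no atom testing whether a value is an integer. Variables range over $\mathbb R$, and the arithmetic symbols have their usual meaning. An interpretation chooses a real number for each free variable and an arbitrary subset of $\mathbb R$ for each predicate symbol. A formula is \emph{satisfiable} if some interpretation, called a \emph{model}, makes it true.

The scope of a quantifier followed by a dot extends as far to the right as possible. For a formula $\psi$ and a constant $k\in\mathbb Z$, we write $\psi(x+k)$ for $(\exists x'.\ x'-x=k\land\psi(x'))$ with $x'$ fresh, and similarly for several arguments. This abbreviation stays within \rdluup.

\section{Undecidability of \rdluup}
\label{sec:undec}

\begin{theorem}[\cite{BFV}]
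\label{thm:main}
No algorithm decides whether a given \rdluup formula with only one predicate symbol is satisfiable.
\end{theorem}

In particular, the whole fragment \rdluup is undecidable. To prove the theorem, we turn a Turing machine into a formula that is satisfiable exactly when the machine does not halt.

\subsection{Definitions}

Let $\mathcal M$ be a deterministic Turing machine with a tape indexed by $\mathbb Z$. It has a finite set of states $Q$, an initial state $q_I$, a final state $q_F$, a finite alphabet $\Sigma$ containing a blank $\square$, and a total transition function
$\delta:Q\times\Sigma\to Q\times\Sigma\times\{L,R\}$.
It starts on cell $0$ of a blank tape, and it \emph{halts} if it ever reaches $q_F$. We set $\delta(q_F,s)=(q_F,s,R)$, so that the run is infinite in all cases. Whether a given such machine halts is undecidable~\cite{Minsky}.

A \emph{letter} is an element of $\Sigma\cup(Q\times\Sigma)$. The configuration after $n\in\mathbb N$ steps is a map $C_n$ from $\mathbb Z$ to letters: $C_n(m)$ is the symbol in cell $m$, paired with the current state if the head is on that cell. We have
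\begin{equation}
\label{eq:rule}
C_{n+1}(m)=f\big(C_n(m-1),\,C_n(m),\,C_n(m+1)\big),
\end{equation}
where $f$ is given by the first applicable line of
\[
f(a,b,c)=
\begin{cases}
s & \text{if } b\in Q\times\Sigma \text{ and } \delta(b)=(q,s,\lambda),\\
(q,b) & \text{if } a\in Q\times\Sigma \text{ and } \delta(a)=(q,s,R),\\
(q,b) & \text{if } c\in Q\times\Sigma \text{ and } \delta(c)=(q,s,L),\\
b & \text{otherwise.}
\end{cases}
\]
From now on, we identify the letters with the integers $1,\dots,N$, in such a way that $(q_I,\square)$ is $1$ and $\square$ is $2$. Thus $C_0(0)=1$, and $C_0(m)=2$ for $m\neq0$. Let $F$ be the set of letters of the form $(q_F,s)$. The machine halts if and only if $C_n(m)\in F$ for some $m$ and $n$.

\subsection{Encoding Runs}

Let $K=2N+1$, and let $e_m=2^m/(2^m+1)$ for $m\in\mathbb Z$. The sequence $(e_m)$ is strictly increasing and lies in $(0,1)$. We place cell $m$ of configuration $n$ at the point $p_{m,n}=e_m+nK$. These points are pairwise distinct. The run is encoded by the following set, illustrated in Figure~\ref{fig:run}:
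\[
S=\bigcup_{m\in\mathbb Z,\ n\in\mathbb N}\big\{\,p_{m,n},\ \ p_{m,n}+C_n(m)\,\big\}.
\]

\begin{figure}[h]
\centering
\begin{tikzpicture}[y=4.5mm]
  \foreach \h/\lab in {0/0,1/1,2/2,4/K} {
    \draw[gray] (0,\h) -- (8,\h);
    \node[left] at (0,\h) {$\lab$};
  }
  \node at (-0.25,3.2) {$\vdots$};
  \foreach \w in {0.89,1.6,2.67,4,5.33,6.4,7.11} {
    \fill (\w,0) circle (2pt);
    \fill (\w,4) circle (2pt);
  }
  \foreach \w in {0.89,1.6,2.67,5.33,6.4,7.11}
    \draw[fill=white] (\w,2) circle (2pt);
  \draw[fill=white] (4,1) circle (2pt);
  \node at (1.6,-0.8) {$\cdots$};
  \node at (2.67,-0.8) {$e_{-1}$};
  \node at (4,-0.8) {$e_0$};
  \node at (5.33,-0.8) {$e_1$};
  \node at (6.4,-0.8) {$\cdots$};
\end{tikzpicture}
\caption{The beginning of $S$, with fractional parts drawn horizontally and integer parts vertically. Black points are the cells $p_{m,n}$. White points record the letters of $C_0$.}
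\label{fig:run}
\end{figure}

\begin{lemma}
\label{lem:set}
The set $S$ has the following properties.
\begin{enumerate}
\item[(i)] If $x\in S$ and $x+a\in S$ with $a\in\{1,\dots,N\}$, then $x=p_{m,n}$ and $a=C_n(m)$ for some $m$ and $n$.
\item[(ii)] The immediate predecessor and successor of $p_{m,n}$ in $S$ are $p_{m-1,n}$ and $p_{m+1,n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The points $x$ and $x+a$ have the same fractional part $e_m$. In increasing order, the elements of $S$ with this fractional part are
\[
p_{m,0},\quad p_{m,0}+C_0(m),\quad p_{m,1},\quad p_{m,1}+C_1(m),\quad\dots
\]
The gap from $p_{m,n}+C_n(m)$ to $p_{m,n+1}$ is at least $K-N>N$. Hence the only pairs at distance at most $N$ are the pairs $p_{m,n}$, $p_{m,n}+C_n(m)$.

(ii) No letter is a multiple of $K$, so the elements of $S$ in the interval $(nK,nK+1)$ are exactly the points $p_{m,n}$ with $m\in\mathbb Z$. They increase with $m$. \qed
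\end{proof}

\subsection{Enforcing a Valid Run}

We use one auxiliary formula, stating that $x$ and $y$ are consecutive points of $P$:
\[
\Next(x,y)\ =\ x<y\land P(x)\land P(y)\land\forall t.\ (x<t\land t<y)\Rightarrow\lnot P(t).
\]
The initial condition has two free variables: $u$ is the position of the head, and $v$ is an upper bound for the first tape. Each point of $P$ below $v$ has two neighbors below $v$, and carries a blank unless it is $u$:
\begin{align*}
\START\ =\ {}& u<v\land P(u)\land P(u+1)\land\forall y.\ \big[P(y)\land y<v\big]\Rightarrow{}\\
&\quad\big[(y=u\lor P(y+2))\land\exists x,z.\ \Next(x,y)\land\Next(y,z)\land z<v\big].
\end{align*}
The step condition applies $f$ to three consecutive cells and writes the result $K$ units further, where the cells must again be consecutive:
\begin{align*}
\STEP\ =\ {}&\bigwedge_{1\leq a,b,c\leq N}\forall x,y,z.\\
&\quad\big[\Next(x,y)\land\Next(y,z)\land P(x+a)\land P(y+b)\land P(z+c)\big]\\
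&\quad\Rightarrow\big[\Next(y+K,z+K)\land P\big(y+K+f(a,b,c)\big)\big].
\end{align*}
The end condition says that a final letter occurs somewhere:
\[
\END\ =\ \exists x.\ P(x)\land\bigvee_{a\in F}P(x+a).
\]
All offsets, including $K+f(a,b,c)$, are integer constants. The three formulas therefore belong to \rdluup. They are computable from $\mathcal M$, and $P$ is their only predicate symbol.

\subsection{Establishing Correctness}

Let $I$ be the interpretation that assigns $S$ to $P$, $e_0$ to $u$, and $1$ to $v$.

\begin{lemma}
\label{lem:model}
The interpretation $I$ is a model of $\START\land\STEP$.
\end{lemma}

\begin{proof}
The elements of $S$ below $1$ are the points $e_m=p_{m,0}$. By Lemma~\ref{lem:set}(ii), the neighbors of $e_m$ are $e_{m-1}$ and $e_{m+1}<1$. Moreover, $S$ contains $e_0+1$, and $e_m+2$ for $m\neq0$. Hence $\START$ holds.

Assume that $x,y,z$ satisfy the premise of $\STEP$ for the letters $a,b,c$. Since $y$ and $y+b$ are in $S$, Lemma~\ref{lem:set}(i) gives $y=p_{m,n}$ and $b=C_n(m)$ for some $m,n$. By (ii), $x=p_{m-1,n}$ and $z=p_{m+1,n}$. By (i) again, $a=C_n(m-1)$ and $c=C_n(m+1)$. The points $y+K=p_{m,n+1}$ and $z+K=p_{m+1,n+1}$ are consecutive in $S$ by (ii), and \eqref{eq:rule} yields
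$y+K+f(a,b,c)=p_{m,n+1}+C_{n+1}(m)\in S$. \qed
\end{proof}

Conversely, every model contains a copy of the run.

\begin{lemma}
\label{lem:run}
In every model of $\START\land\STEP$, there are points $(x_m)_{m\in\mathbb Z}$ such that, for all $m\in\mathbb Z$ and $n\in\mathbb N$,
\begin{equation}
\label{eq:inv}
\Next(x_m+nK,\ x_{m+1}+nK)\quad\text{and}\quad P\big(x_m+nK+C_n(m)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $x_0=u$, which is a point of $P$ below $v$. By $\START$, every such point has an immediate predecessor and an immediate successor in $P$, both below $v$. Iterating in both directions gives points $x_m<v$ with $\Next(x_m,x_{m+1})$ for all $m\in\mathbb Z$. For $m\neq0$ we have $x_m\neq u$, so $\START$ gives $P(x_m+2)$. It also gives $P(x_0+1)$. This proves \eqref{eq:inv} for $n=0$.

Assume that \eqref{eq:inv} holds for some $n$ and all $m$. Then the points $x_{m-1}+nK$, $x_m+nK$, $x_{m+1}+nK$ satisfy the premise of $\STEP$ for the letters $C_n(m-1)$, $C_n(m)$, $C_n(m+1)$. By \eqref{eq:rule}, the corresponding conclusion is \eqref{eq:inv} for $m$ and $n+1$. \qed
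\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Consider the formula
\[
\START\land\STEP\land\lnot\END.
\]
If $\mathcal M$ does not halt, then no $C_n(m)$ is in $F$, so $\END$ is false in $I$ by Lemma~\ref{lem:set}(i). By Lemma~\ref{lem:model}, $I$ is a model of the formula.

If $\mathcal M$ halts, then some $C_n(m)$ is in $F$. In any model of $\START\land\STEP$, the point $x_m+nK$ of Lemma~\ref{lem:run} is a witness for $\END$, so the formula has no model.

A decision procedure for satisfiability would thus solve the halting problem. \qed
\end{proof}

\begin{remark}
The reduction in~\cite{BFV} maps halting machines to satisfiable formulas, whereas ours maps them to unsatisfiable ones. The theorem does not depend on this choice, but the same lemmas also give a reduction of the former kind. Let $H$ be the set of letters $(q,s)$ with $q\neq q_F$, and replace $\lnot\END$ by
\[
\BOUND\ =\ \exists r,w\ \forall x.\ P(x)\Rightarrow\Big[r<x\land\Big(w<x\Rightarrow\bigwedge_{a\in H}\lnot P(x+a)\Big)\Big].
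\]
If $\mathcal M$ reaches $q_F$ after $n_0$ steps, then $I$ satisfies $\BOUND$ with $r=0$ and $w=n_0K$, by Lemma~\ref{lem:set}(i). Conversely, take a model of $\START\land\STEP\land\BOUND$ with witnesses $r,w$, and choose $n$ with $r+nK>w$. The points of Lemma~\ref{lem:run} satisfy $x_m>r$, hence $x_m+nK>w$. It follows that $C_n(m)\notin H$ for all $m$, so the state of $C_n$ is $q_F$.
\end{remark}

\section{Conclusion}

We have reproved the undecidability of quantified difference logic over the reals with one uninterpreted unary predicate. The order links neighboring tape cells, while integer offsets both store the letters and link successive configurations.

The argument never uses the completeness of $\mathbb R$, and the interpretation $I$ involves only rational numbers. The proof therefore holds word for word when variables range over $\mathbb Q$, a variant mentioned in the conclusion of~\cite{BFV}.

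\end{document}
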